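\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[most]{tcolorbox}

\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\hb}{\widehat{\mathsf{b}}}
\newcommand{\sfx}{\mathsf{X}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tstar}{{\tau^*}}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Alg}[Th]{Algorithm}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Rem}[Th]{Remark}

\title{Online Change Point Detection with Oracle Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

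\begin{document}
\maketitle

\begin{abstract}
We determine how many pre-change observations can replace exact knowledge of the pre-change distribution. Let the size of a change be measured by any pseudometric, for instance one generated by a class of discriminators. Let $n$ be the optimal worst-case delay when the pre-change distribution is known. For observations in a finite set $\sfx$, we construct one detector that keeps the same false alarm guarantee under every distribution and detects changes of twice the size with delay $3n$. At a fixed confidence level, it needs a history polynomial in $n$ and $\log|\sfx|$. Up to logarithmic factors in history and delay, $n^2\log|\sfx|$ observations suffice, and we prove that this order cannot be improved. For bounded log density ratios, the dependence on $\sfx$ disappears.
\end{abstract}

\section{Introduction}

Online change point detection goes back to \citet{page54} and \citet{lorden71}. A learner receives independent observations $X_1,X_2,\dots$ with values in a set $\sfx$. The first $\tstar$ of them follow a distribution $\sfp$, and the others follow $\sfq$. The learner must raise an alarm soon after $\tstar$ and must rarely raise one when nothing changes. The classical theory takes $\sfp$ as known. In applications, $\sfp$ is known only through the \emph{history} $X_1,\dots,X_{\tstar}$.

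\citet{source} handle unknown $\sfp$ and $\sfq$ by training a discriminator between old and recent observations. For a well-specified $d$-dimensional class with logits bounded by $B$, their delay is of order $de^B/\JS(\sfp,\sfq)$, up to logarithms. They stress that their statistic, unlike a sliding window, uses the entire past. Yet their bound on the delay equals the length of history they require, and it is the cost of learning a discriminator. This leaves open what a long history is worth. The most it could give is the \emph{oracle delay}, that is, the delay of the best detector which is told $\sfp$. We ask whether this delay is attainable for every class of discriminators, and how long the history must be.

Two kinds of partial answers are known. The first concerns a fixed pair $(\sfp,\sfq)$ under an increasingly strict false alarm constraint; see \citep{lai10} for parametric families and \citep{saha26,bhattacharyya26} for nonparametric ones. In that limit the complexity of the class of changes drops out of the leading term. The second concerns two-sample testing for particular distances. For total variation on $k$ points, the oracle sample size is of order $\sqrt k$, and order $k$ reference observations are necessary and sufficient to attain it \citep{bv15,dk16}. \citet{gp24} obtain related trade-offs for several classical families, and \citet{bun26} study testing against general classes of discriminators. We know of no reduction from unknown to known $\sfp$ that covers all distances, other than estimating $\sfp^{\otimes n}$ in total variation. That takes order $n|\sfx|$ observations, which is exponential in the number of bits of one observation.

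Our idea is to learn a \emph{surrogate} for $\sfp$. It may be far from $\sfp$ in total variation. We only require that the oracle detector designed for the surrogate stay silent on data from $\sfp$. The surrogate is then automatically close to $\sfp$ in the distance of interest, since otherwise that detector would react. Hence the same detector reacts to $\sfq$ with its usual delay.

We obtain surrogates by combining two known arguments. One is the minimax argument by which an ignorant forecaster passes a test \citep{sandroni03}; see also \citep{dwork21}. It produces forecasts with dependent coordinates, whereas our oracle accepts only i.i.d.\ models. The other is the entropy proof of finite de Finetti theorems \citep{rt12,bh13,bgk24}, which shows that conditioning on a history removes most of the dependence.

\medskip
\noindent{\bfseries Contribution.}\quad
For every pseudometric, we reduce two-sample testing to goodness-of-fit testing (Theorem \ref{th:two}) and change point detection with unknown $\sfp$ to detection with known $\sfp$ (Theorem \ref{th:main}). The resulting detector adapts to the local difficulty of $\sfp$. We prove that the order $n^2\log|\sfx|$ of the required history is sharp (Theorem \ref{th:lower}). In particular, on an infinite alphabet no finite reference sample need be as good as knowing $\sfp$. Finally, for any class of log density ratios bounded by $B$, on any space, we show that a history of about $e^{2B}n^2$ suffices (Theorem \ref{th:ratio}).

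\medskip
\noindent{\bfseries Organization of the paper.}\quad
Section \ref{sec:alg} defines the oracle delay, constructs surrogates and states the algorithm. Section \ref{sec:theory} contains the upper and lower bounds. All proofs are in the appendices.

\medskip
\noindent{\bfseries Notation.}\quad
We write $\sfp[g]$ for the integral of $g$, and $\sfp^n$ for the product measure. The symbols $\TV$, $\KL$ and $\JS$ denote total variation distance and the Kullback--Leibler and Jensen--Shannon divergences. Logarithms are natural. The law of the stream is $\p_\sfp$ without a change and $\p_{\sfp,\sfq,\tau}$ with a change after $\tau$ observations. A \emph{detector} is a possibly randomized stopping time $\widehat t$. A \emph{test} is a function $\phi:\sfx^n\to[0,1]$ giving the probability of rejection.

\section{Algorithm description}
\label{sec:alg}

Unless stated otherwise, $\sfx$ is finite, $\cp$ is a convex set of distributions on $\sfx$, and $\varrho$ is a pseudometric on $\cp$. The main case is that of all distributions. Our bounds depend on $\sfx$ only through
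\[
\Gamma=\inf_\mu\,\sup_{\sfp\in\cp}\KL(\sfp,\mu)\le\log|\sfx|.
\]

\subsection{Oracle delay}

A class $\cd$ of discriminators $D:\sfx\to[0,1]$ generates two natural pseudometrics:
\[
\varrho_\cd(\sfp,\sfq)=\sup_{D\in\cd}\big|\sfp[D]-\sfq[D]\big|
\qquad\text{and}\qquad
\sup_{D\in\cd}\sqrt{\JS(\sfp\circ D^{-1},\sfq\circ D^{-1})}.
\]
The second satisfies the triangle inequality because $\sqrt{\JS}$ does \citep{es03}. By the variational formula for $\JS$, its square is at least the contrast $\frac12\sfp[\log 2D]+\frac12\sfq[\log(2-2D)]$ used by \citet{source}, for every $D\in\cd$.

Fix a horizon $T$ and a level $\delta\in(0,1)$. The \emph{oracle delay} $n(\sfp,\eps)$ is the least $n\in\{1,\dots,T\}$ for which some detector, allowed to depend on $\sfp$, satisfies
\begin{equation}
\label{eq:oracle}
\p_\sfp(\widehat t\le T)\le\delta
\qquad\text{and}\qquad
\p_{\sfp,\sfq,\tau}(\widehat t\le\tau+n)\ge1-\delta
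\quad\text{for all } 0\le\tau\le T-n
\end{equation}
and all $\sfq\in\cp$ with $\varrho(\sfp,\sfq)\ge\eps$. It is infinite if there is no such $n$. We use oracle detectors only through the following tests.

\begin{Lem}
\label{lem:test}
Suppose that a detector satisfies \eqref{eq:oracle} for all $\sfq$ in some set. Then there is a test $\phi$ on $\sfx^n$ with $\sfp^n[\phi]\le\delta/\lfloor T/n\rfloor\le2\delta n/T$ and $\sfq^n[\phi]\ge1-2\delta$ for all $\sfq$ in that set.
\end{Lem}

\subsection{Surrogate distributions}

Suppose that every $\sfb\in\cp$ comes with a test $\phi_\sfb$ of the hypothesis that the data follow $\sfb$. We cannot simply plug in the empirical distribution of the history. For example, $\phi_\sfb$ may reject any point outside the support of $\sfb$. The next lemma shows that a suitable plug-in exists nevertheless. It assumes no regularity of the map $\sfb\mapsto\phi_\sfb$.

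\begin{Lem}
\label{lem:surrogate}
Let $\alpha>0$, and let $\phi_\sfb$, $\sfb\in\cp$, be tests on $\sfx^n$ with $\sfb^n[\phi_\sfb]\le\alpha$. For every $m\ge1$ there is a randomized estimator $\hb=\hb(X_1,\dots,X_m)$, taking finitely many values in $\cp$, such that
\[
\E_\sfp\,\sfp^n\big[\phi_{\hb}\big]\le2\alpha+\frac{n^2\Gamma}{m}
\qquad\text{for all }\sfp\in\cp.
\]
\end{Lem}

This estimator comes from a minimax argument. When $\cp$ contains all distributions, online learning gives an explicit alternative with a weaker rate, in the spirit of \citet{ttv09}. Let $\sfb_1$ be uniform. In round $k=1,\dots,K$, take $n$ unused observations $Y_1,\dots,Y_n$, draw $Z\sim\sfb_k^n$ and a uniform index $I\in\{1,\dots,n\}$, and set
\begin{equation}
\label{eq:update}
g_k(x)=\phi_{\sfb_k}(Y_1,\dots,Y_{I-1},x,Z_{I+1},\dots,Z_n),
\qquad
\sfb_{k+1}\propto\sfb_k\,e^{\lambda g_k}.
\end{equation}
Thus the oracle test plays the role of a discriminator against which the surrogate is trained.

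\begin{Lem}
\label{lem:online}
In the setting of Lemma \ref{lem:surrogate}, let $\cp$ contain all distributions and put $\lambda=\sqrt{8\log|\sfx|/K}$. If $\hb$ is drawn uniformly from $\sfb_1,\dots,\sfb_K$, then $\E_\sfp\,\sfp^n[\phi_{\hb}]\le\alpha+n\sqrt{\log|\sfx|/(2K)}$ for every $\sfp$.
\end{Lem}

\subsection{The algorithm}

Fix $0<\eta\le\eps$ and assume that $\bar n=\sup_{\sfb\in\cp}n(\sfb,\eta)$ is finite. For each $\sfb\in\cp$, Lemma \ref{lem:test} gives a test $\phi_\sfb$ of length $n(\sfb,\eps)$ for changes of size $\eps$, and a test $\phi'_\sfb$ of length $n(\sfb,\eta)$ for changes of size $\eta$. We regard both as functions on $\sfx^{\bar n}$ that ignore the extra coordinates. The test $\phi'_\sfb$ serves only to keep the surrogate near $\sfp$.

At time $t$, a single surrogate errs with probability of order $1/t$, which is not summable. We therefore take a majority vote.

\begin{tcolorbox}[breakable]
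\begin{Alg}[detection with surrogates]
\label{alg:main}
\hfill
\begin{itemize}
\item \textbf{Input:} the tests $\phi_\sfb,\phi'_\sfb$, an integer $R\ge2$, and a warm-up length $\tau_0$. Put $S=2R-1$.
\item \textbf{For} $t=\tau_0+1,\dots,T$:
\begin{enumerate}
\item Take $S$ disjoint groups of $\lfloor t/(4R)\rfloor$ observations from $X_1,\dots,X_{\lfloor t/2\rfloor}$.
\item From group $i$, compute the estimator $\hb_i$ of Lemma \ref{lem:surrogate} for the tests $(\phi_\sfb+\phi'_\sfb)/2$.
\item For $i=1,\dots,S$, run the test $\phi_{\hb_i}$ on $X_{t-i+1-jS}$, $0\le j<n(\hb_i,\eps)$. Use independent randomization for different $i$.
\item If at least $R$ tests reject, stop and return $\widehat t=t$.
\end{enumerate}
\end{itemize}
\end{Alg}
\end{tcolorbox}

\section{Theoretical properties}
\label{sec:theory}

We begin with one comparison between a reference sample and a new sample. Here the reduction does not increase the size of the new sample at all.

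\begin{Th}
\label{th:two}
Let $\alpha,\beta\in(0,1)$. Suppose that every $\sfb\in\cp$ has a test on $\sfx^n$ with level $\alpha$ and power at least $1-\beta$ against all $\sfq\in\cp$ with $\varrho(\sfb,\sfq)\ge\eps$. Put $\gamma=2\alpha+n^2\Gamma/m$. Then there is one test, using $m$ observations from $\sfp\in\cp$ and $n$ from $\sfq\in\cp$, that rejects with probability at most $\gamma$ if $\sfp=\sfq$, and with probability at least $1-\beta-\gamma$ if $\varrho(\sfp,\sfq)\ge2\eps$.
\end{Th}

Our main result compares Algorithm \ref{alg:main} with the local oracle delay
\[
n_\eta(\sfp,\eps)=\sup\{n(\sfb,\eps):\sfb\in\cp,\ \varrho(\sfb,\sfp)<\eta\}\le\bar n.
\]

\begin{Th}
\label{th:main}
Let $\delta\le1/36$ and $R\ge2$. Set
\[
A=200R\,\bar n^2(1+\Gamma),
\qquad
\tau_0=\big\lceil A\,(A/\delta)^{1/(R-1)}\big\rceil.
\]
Then Algorithm \ref{alg:main} has the following properties for all $\sfp,\sfq\in\cp$:
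\begin{itemize}
\item without a change, it raises an alarm by time $T$ with probability at most $\delta$;
\item if $\varrho(\sfp,\sfq)\ge\eps+\eta$ and $\tau_0\le\tstar\le T-(2R-1)n_\eta(\sfp,\eps)$, then, with probability at least $1-\delta$,
\[
\widehat t-\tstar\le(2R-1)\,n_\eta(\sfp,\eps).
\]
\end{itemize}
\end{Th}

The choice $R=2$ gives three times the local oracle delay after a history of $\lceil A^2/\delta\rceil$. The choice $R=1+\lceil\log(\bar n^2(1+\Gamma)/\delta)\rceil$ gives $\tau_0=\co(R\bar n^2(1+\Gamma))$, at the price of a logarithmic factor in the delay. Taking $\eta=\eps$ yields the statement in the abstract. No complexity measure of the discriminator class appears besides $\bar n$. Conversely, a learner who knows $\sfp$ can simulate the warm-up, so no detector beats the oracle delay for the horizon $T-\tau_0$.

\begin{Rem}
For $\varrho=\varrho_\cd$, general spaces are handled by rounding. Suppose that $\sfx$ can be rounded to a finite subset $\sfx_0$ so that every $D\in\cd$ changes by at most $\kappa$. Distances then change by at most $2\kappa$. Hence Theorem \ref{th:main}, applied on $\sfx_0$, covers changes of size $\eps+\eta+2\kappa$ with $\Gamma\le\log|\sfx_0|$. For $\Lambda$-Lipschitz discriminators on the unit ball of $\mathbb R^k$, this gives $\Gamma\le k\log(1+2\Lambda/\kappa)$, however many parameters they have.
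\end{Rem}

The factor $\Gamma$ may look like an artifact of an entropy argument. The next theorem shows that the whole product $n^2\log|\sfx|$ is necessary, even for binary discriminators.

\begin{Th}
\label{th:lower}
For every integer $r\ge2$ and $\eps\in(0,1/4]$ there is a constant $C$ with the following property. Let $k\ge C$, $1\le s\le k^{(r-1)/(r+1)}$ and $N\ge Cs\log k$ be integers. Then there are a set $\sfx$ with $\log|\sfx|\le CN$ and a class $\cd$ of $\{0,1\}$-valued discriminators such that, with $\varrho=\varrho_\cd$ and $\cp$ the set of all distributions:
\begin{itemize}
\item[(a)] Every $\sfp$ can be tested against $\{\sfq:\varrho(\sfp,\sfq)\ge\eps\}$ with at most $C\sqrt k$ observations and both errors at most $1/4$. Moreover, for $\delta\le1/4$ we have $n(\sfp,\eps)\le C\sqrt k\log(T/\delta)$ whenever this bound is at most $T$.
\item[(b)] Let $\tstar\le kN/(48s)$ and $T\ge\tstar+\sqrt{ks}$. If a detector satisfies $\p_\sfp(\widehat t\le T)\le1/4$ for all $\sfp$, then there are $\sfp,\sfq$ with $\varrho(\sfp,\sfq)\ge1/2$ and
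\[
\p_{\sfp,\sfq,\tstar}\big(\widehat t-\tstar>\sqrt{ks}/4\big)\ge1/2.
\]
\end{itemize}
\end{Th}

Thus shortening the history from $k\log|\sfx|$ by a factor $s$ can lengthen the delay by a factor of order $\sqrt s$. Theorem \ref{th:main} is therefore sharp up to logarithms. A two-sample test is a detector that can stop at only one time, so Theorem \ref{th:two} is sharp up to constants.

\begin{Rem}
\label{rem:infinite}
Combining these examples over all $N$ gives one class on a countable set with the following property. Every known $\sfp$ can be tested with $\co(\sqrt k)$ observations, but a two-sample test needs $\Omega(k^{r/(r+1)})$ new observations, however large its finite reference sample is.
\end{Rem}

The hard pairs in Theorem \ref{th:lower} have a very large density ratio. If the log ratio is bounded, as in the well-specified model of \citet{source}, a simpler surrogate works on any measurable space. It is the empirical distribution of the history \emph{together with the observations being tested}. The argument compares sampling with and without replacement \citep{df80}, in the weighted form familiar from conformal prediction \citep{tbcr19}. The oracle now needs to handle only changes within the model. Write $\sfb_f$ for the distribution proportional to $e^{-f}\sfb$.

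\begin{Th}
\label{th:ratio}
Let $\cf$ be any class of measurable functions on a measurable space $\sfx$, with $|f|\le B$, and let $\Delta>0$. Suppose that every finitely supported $\sfb$ has a detector, depending measurably on $\sfb$, that satisfies \eqref{eq:oracle} for all changes from $\sfb$ to $\sfb_f$ with $f\in\cf$ and $\JS(\sfb,\sfb_f)\ge\Delta$. Let $m$ be an even integer with
\[
m\ge e^{2B}n^2+e^B\log(2/\delta)/\Delta.
\]
Then one detector satisfies $\p_\sfp(\widehat t\le T)\le2\delta$ for every $\sfp$, and $\p_{\sfp,\sfq,\tstar}(\widehat t\le\tstar+2n)\ge1-5\delta$ whenever $\log(\sfp/\sfq)\in\cf$, $\JS(\sfp,\sfq)\ge200\Delta$ and $m\le\tstar\le T-2n$.
\end{Th}

In this reduction, factors exponential in $B$ are paid only before the change.

Our results are reductions: they do not compute the oracle delay of a given class. We also leave open the logarithmic gap between Theorems \ref{th:main} and \ref{th:lower}, and the computation of surrogates on large alphabets. The update \eqref{eq:update} evaluates the oracle test $|\sfx|$ times per round, whereas the detector of Theorem \ref{th:ratio} calls it once per block.

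\begin{thebibliography}{99}\small

\bibitem[Berta et al.(2024)]{bgk24}
M.~Berta, L.~Gavalakis, and I.~Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. In \emph{ISIT}, 2024.

\bibitem[Bhattacharya and Valiant(2015)]{bv15}
B.~Bhattacharya and G.~Valiant. Testing closeness with unequal sized samples. In \emph{NeurIPS}, 2015.

\bibitem[Bhattacharyya and Ramdas(2026)]{bhattacharyya26}
S.~Bhattacharyya and A.~Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.

\bibitem[Brand\~ao and Harrow(2013)]{bh13}
F.~Brand\~ao and A.~Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{STOC}, 2013.

\bibitem[Bun et al.(2026)]{bun26}
M.~Bun, R.~Desai, and R.~Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

\bibitem[Diaconis and Freedman(1980)]{df80}
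P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 1980.

\bibitem[Diakonikolas and Kane(2016)]{dk16}
I.~Diakonikolas and D.~Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.

\bibitem[Dwork et al.(2021)]{dwork21}
C.~Dwork, M.~Kim, O.~Reingold, G.~Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[Endres and Schindelin(2003)]{es03}
D.~Endres and J.~Schindelin. A new metric for probability distributions. \emph{IEEE Trans. Inform. Theory}, 49, 2003.

\bibitem[Gerber and Polyanskiy(2024)]{gp24}
P.~R. Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 70, 2024.

\bibitem[Lai and Xing(2010)]{lai10}
T.~L. Lai and H.~Xing. Sequential change-point detection when the pre- and post-change parameters are unknown. \emph{Sequential Anal.}, 29, 2010.

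\bibitem[Lorden(1971)]{lorden71}
G.~Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42, 1971.

\bibitem[Page(1954)]{page54}
E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.

\bibitem[Puchkin et al.(2022)]{source}
N.~Puchkin, A.~Goldman, K.~Yakovlev, V.~Dzis, and U.~Vinogradova. Noise-contrastive online change point detection. arXiv:2206.10143, first version 2022.

\bibitem[Raghavendra and Tan(2012)]{rt12}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Saha and Ramdas(2026)]{saha26}
A.~Saha and A.~Ramdas. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.

\bibitem[Sandroni(2003)]{sandroni03}
A.~Sandroni. The reproducible properties of correct forecasts. \emph{Internat. J. Game Theory}, 32, 2003.

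\bibitem[Tibshirani et al.(2019)]{tbcr19}
R.~Tibshirani, R.~Barber, E.~Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. In \emph{NeurIPS}, 2019.

\bibitem[Tops{\o}e(2000)]{topsoe00}
F.~Tops{\o}e. Some inequalities for information divergence and related measures of discrimination. \emph{IEEE Trans. Inform. Theory}, 46, 2000.

\bibitem[Trevisan et al.(2009)]{ttv09}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem[Valiant and Valiant(2017)]{vv17}
G.~Valiant and P.~Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.}, 46, 2017.

\bibitem[Wyner(1975)]{wyner75}
A.~Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21, 1975.

\end{thebibliography}

\appendix

\section{Proofs of the results from Section \ref{sec:alg}}

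We use the Donsker--Varadhan inequality in the form $\mu[g]\le\KL(\mu,\nu)+\log\nu[e^g]$.

\subsection{Proof of Lemma \ref{lem:test}}

Draw $J$ uniformly from $\{0,\dots,\lfloor T/n\rfloor-1\}$. Given $y\in\sfx^n$, feed the detector $Jn$ simulated draws from $\sfp$, followed by $y$. Let $\phi(y)$ be the probability that it stops while reading $y$. The events $\{jn<\widehat t\le(j+1)n\}$ are disjoint and have total $\p_\sfp$-probability at most $\delta$. This bounds $\sfp^n[\phi]$. If $y\sim\sfq^n$, the detector stops by time $Jn+n$ with probability at least $1-\delta$, and by time $Jn$ with probability at most $\delta$. The argument applies on any measurable space. \qed

\subsection{Proof of Lemma \ref{lem:surrogate}}

Call $\E_\sfp\,\sfp^n[\phi_{\hb}]$ the risk of $\hb$ at $\sfp$, and put $\gamma_0=(e-1)\alpha+n^2\Gamma/(2m)$. We first show that every finitely supported prior on $\cp$ admits a deterministic estimator with average risk at most $\gamma_0$.

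Draw $\sfp$ from the prior, and then draw $X_1,X_2,\dots$ independently from $\sfp$. Let $\sfb_t$ be the conditional law of $X_{t+1}$ given $X_1,\dots,X_t$. It is the posterior mean of $\sfp$, so it belongs to $\cp$ by convexity. On histories of probability zero, define it to be any element of $\cp$. Let $\mu_t$ be the conditional law of $(X_{t+1},\dots,X_{t+n})$ given the same history.

By exchangeability, the conditional entropies $H_t=H(X_{t+1}\mid X_1,\dots,X_t)$ are nonincreasing. They are at least $H(X_1\mid\sfp)$, so their total decrease is at most
\[
H(X_1)-H(X_1\mid\sfp)=\inf_\mu\E\KL(\sfp,\mu)\le\Gamma.
\]
Every marginal of $\mu_t$ equals $\sfb_t$. The chain rule therefore gives
\[
\E\KL(\mu_t,\sfb_t^n)=nH_t-\sum_{i=0}^{n-1}H_{t+i}=\sum_{i=0}^{n-1}(H_t-H_{t+i}).
\]
For fixed $i$, each increment $H_u-H_{u+1}$ occurs at most $i$ times in $\sum_{t=0}^{m-1}(H_t-H_{t+i})$. That sum is thus at most $i\Gamma$. Consequently, some $t<m$ satisfies $\E\KL(\mu_t,\sfb_t^n)\le n^2\Gamma/(2m)$. For this $t$, the average risk of the estimator $\sfb_t$ is
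\[
\E\,\mu_t[\phi_{\sfb_t}]
\le\E\KL(\mu_t,\sfb_t^n)+\E\log\sfb_t^n\big[e^{\phi_{\sfb_t}}\big]
\le\gamma_0,
\]
because $e^u\le1+(e-1)u$ on $[0,1]$.

Now let $\cp_0\subset\cp$ be a finite $\kappa$-net in total variation. The risk vectors of finite mixtures of deterministic estimators form a convex subset of $\mathbb R^{\cp_0}$. Suppose it missed the open convex set of vectors whose coordinates are all below $\gamma_0+\kappa$. A separating hyperplane would then give a prior on $\cp_0$ under which every estimator has average risk at least $\gamma_0+\kappa$. We have just excluded this. Hence some mixture has risk below $\gamma_0+\kappa$ throughout $\cp_0$.

Any risk is the expectation of a $[0,1]$-valued function of $m+n$ observations, so it is $(m+n)$-Lipschitz in total variation. The risk of our mixture is therefore at most $\gamma_0+(m+n+1)\kappa$ on $\cp$. Since $e-1<2$ and $\alpha>0$, a sufficiently small $\kappa$ gives the claim. \qed

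\subsection{Proof of Lemma \ref{lem:online}}

Condition on the rounds before $k$. Averaging over $I$ gives a telescoping sum:
\[
\E\big(\sfp[g_k]-\sfb_k[g_k]\big)
=\frac1n\sum_{i=1}^n\big(\sfp^i\otimes\sfb_k^{n-i}-\sfp^{i-1}\otimes\sfb_k^{n-i+1}\big)[\phi_{\sfb_k}]
\ge\frac{\sfp^n[\phi_{\sfb_k}]-\alpha}{n}.
\]
The Donsker--Varadhan inequality and Hoeffding's lemma give
\[
\lambda\sum_k\sfp[g_k]-\log|\sfx|
\le\log\sfb_1\big[e^{\lambda\sum_kg_k}\big]
=\sum_k\log\sfb_k[e^{\lambda g_k}]
\le\lambda\sum_k\sfb_k[g_k]+\frac{K\lambda^2}{8}.
\]
Thus $\sum_k(\sfp[g_k]-\sfb_k[g_k])\le\sqrt{K\log|\sfx|/2}$. Take expectations and multiply by $n/K$. \qed

\section{Proofs of Theorems \ref{th:two} and \ref{th:main}}

\subsection{Proof of Theorem \ref{th:two}}

Compute the estimator $\hb$ of Lemma \ref{lem:surrogate} from the reference sample, and apply its test $\phi_{\hb}$ to the new sample. If $\sfp=\sfq$, the rejection probability is at most $\gamma$.

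Let $u=\p_\sfp(\varrho(\hb,\sfp)\ge\eps)$. On this event, $\sfp$ is itself an alternative for $\phi_{\hb}$. Hence $u(1-\beta)\le\E_\sfp\,\sfp^n[\phi_{\hb}]\le\gamma$. Off this event, $\varrho(\sfp,\sfq)\ge2\eps$ implies $\varrho(\hb,\sfq)\ge\eps$. The power is therefore at least $(1-u)(1-\beta)\ge1-\beta-\gamma$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Fix $\tau_0<t\le T$. Since $t\ge A\ge2S\bar n$, all tested observations have indices above $t/2$. Different tests use different training groups and different residue classes modulo $S$. Their outcomes are therefore independent.

Each group has at least $t/(8R)$ observations, and $(\phi_\sfb+\phi'_\sfb)/2$ has level at most $2\delta\bar n/T$. If the groups follow $\sfp$, Lemma \ref{lem:surrogate} yields
\begin{equation}
\label{eq:gamma}
\E\,\sfp^{\bar n}\big[\phi_{\hb_i}\big]+\E\,\sfp^{\bar n}\big[\phi'_{\hb_i}\big]
\le\frac{8\delta\bar n}{T}+\frac{16R\bar n^2\Gamma}{t}
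\le\gamma_t:=\frac{A}{12t}.
\end{equation}

Suppose there is no change. Since $\binom SR\le4^{R-1}$, at least $R$ tests reject at time $t$ with probability at most $4^{R-1}\gamma_t^R\le(A/t)^R$. The false alarm probability is at most
\[
\sum_{t>\tau_0}\Big(\frac At\Big)^R\le\frac{A}{R-1}\Big(\frac A{\tau_0}\Big)^{R-1}\le\delta.
\]

Now suppose there is a change as in the theorem, and take $t=\tstar+Sn_\eta(\sfp,\eps)$. Then $t/2\le\tstar$, so the groups follow $\sfp$ and \eqref{eq:gamma} holds. Put $u=\p(\varrho(\hb_i,\sfp)\ge\eta)$. The power of $\phi'_{\hb_i}$ and \eqref{eq:gamma} imply $u(1-2\delta)\le\gamma_t$.

If $\varrho(\hb_i,\sfp)<\eta$, then $\varrho(\hb_i,\sfq)\ge\eps$ and $n(\hb_i,\eps)\le n_\eta(\sfp,\eps)$. In this case test $i$ reads only post-change observations and rejects with probability at least $1-2\delta$. So each test fails to reject with probability at most $2\delta+\gamma_t$. If $\widehat t>t$, at least $R$ tests fail at time $t$. Therefore
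\[
\p_{\sfp,\sfq,\tstar}(\widehat t>t)
\le4^{R-1}(2\delta+\gamma_t)^R
\le\tfrac14\max\big\{(12\delta)^R,(A/t)^R\big\}
\le\delta.
\]
In the last step we used $(12\delta)^R/4\le36\delta^2\le\delta$ and $(A/t)^R\le(A/\tau_0)^{R-1}\le\delta$. \qed

\section{Proof of Theorem \ref{th:lower}}

We construct distributions whose samples are pairwise orthogonal vectors. Orthogonality is rare among the light atoms of any fixed distribution, and this helps a learner who knows $\sfp$. A short history does not reveal which atoms are light.

Let $\ell$ be the least prime exceeding $2400/\eps^2$. Equip $V=\mathbb F_\ell^{2N}$ with a nondegenerate alternating bilinear form. In particular, every vector is orthogonal to itself. Throughout, $C$ is sufficiently large in terms of $r$ and $\eps$, so that $r,s\le N/4$. Put
\[
M=\lfloor N/(4s)\rfloor,\qquad
\varkappa=8r+12,\qquad
w=\ell^{N/4},\qquad
K=w^\varkappa=\ell^{(2r+3)N}.
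\]

A \emph{frame} is an ordered tuple of linearly independent, pairwise orthogonal vectors. We also treat it as a set. A \emph{Lagrangian} is the span of a frame of length $N$. For $i\le N$, a frame of length $i-1$ can be extended by one vector in
\begin{equation}
\label{eq:count}
\ell^{2N-i+1}-\ell^{i-1}\in\big[\tfrac12\ell^{2N-i+1},\ \ell^{2N-i+1}\big]
\end{equation}
ways. This number does not depend on the frame. Hence a uniform frame can be generated sequentially, its subtuples are uniform frames, and all frames of a given length lie in equally many Lagrangians.

Let $U_j$ be the uniform distribution on frames of length $j$. For a frame $h$ of length $s$, let $Q_h^{j,m}$ be the law of the following frame of length $j+m$. Take $j$ distinct elements of $h$, chosen uniformly and in random order, followed by the $m$ vectors of a uniform extension of $h$.

\begin{Lem}
\label{lem:frames}
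There is a list $\ch$ of $K$ frames of length $s$ with two properties.
\begin{itemize}
\item[(i)] For all $j\le\min\{r,s\}$ and $m\le M$, we have $\TV\big(K^{-1}\sum_{h\in\ch}Q_h^{j,m},\,U_{j+m}\big)\le\ell^{-N/2}$.
\item[(ii)] For every $W\subset V$ with $|W|\le\ell^{N+1}$, there are sets $h^\circ\subset h\cap W$, $h\in\ch$, such that $|(h\cap W)\setminus h^\circ|<\varkappa$ and every point belongs to at most $9$ of the sets $h^\circ$.
\end{itemize}
\end{Lem}

We prove the lemma in Appendix \ref{sec:frames}. Let $\sfx=\{1,\dots,k\}\times V$, so that $\log|\sfx|\le CN$. We call the first coordinate the \emph{cell}. The class $\cd$ consists of the functions
\[
D(i,x)=\mathbf 1\{x\in h_i\},\qquad h_1,\dots,h_k\in\ch.
\]

\subsection{Proof of part (a)}

Let $\sfp_i$ and $\sfq_i$ be the unnormalized restrictions of $\sfp$ and $\sfq$ to cell $i$, and let $\nu_i=\sfq_i-\sfp_i$. Put
\[
W_i=\{x\in V:\sfp_i(x)>\ell^{-N-1}\sfp_i(V)\},
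\]
so that $|W_i|\le\ell^{N+1}$. Call $(i,x)$ \emph{light} if $x\notin W_i$. Suppose that $h_1,\dots,h_k$ witness $\varrho(\sfp,\sfq)\ge\eps$, and let $G=\{(i,x):x\in h_i\setminus W_i\}$. Since $\sfp(G)\le s\ell^{-N-1}<\eps/2$, we have
\begin{equation}
\label{eq:cases}
\sfq(G)\ge\eps/2
\qquad\text{or}\qquad
\sum_i|\nu_i(h_i\cap W_i)|\ge\eps/2.
\end{equation}
For each case we give a test that depends only on $\sfp$, has level $1/8$ and has power at least $3/4$.

\smallskip
\noindent\emph{The first case.} Using extra randomness, split cell $i$ into $\lfloor k\sfp_i(V)\rfloor+1$ equally likely subcells. There are at most $2k$ subcells, each of $\sfp$-mass at most $1/k$. Draw $n_1=\lceil16\sqrt k/\eps\rceil$ observations. Reject if two of them are light, lie in the same subcell, and have orthogonal vectors.

Let $u$ be a subprobability measure on $V$ with atoms at most $\ell^{-N-1}$, and let $\omega=e^{2\pi\sqrt{-1}/\ell}$. For $a\ne0$, the matrix $(\omega^{a\langle x,y\rangle})_{x,y}$ is $\ell^N$ times a unitary matrix. As in Lindsey's lemma, this gives
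\begin{equation}
\label{eq:lindsey}
(u\otimes u)\{\langle x,y\rangle=0\}
=\frac1\ell\sum_{a\in\mathbb F_\ell}\sum_{x,y}u(x)u(y)\omega^{a\langle x,y\rangle}
\le\frac{u(V)^2}{\ell}+\ell^N\sum_xu(x)^2
\le\frac{2u(V)}{\ell}.
\end{equation}
Under $\sfp$, a given pair of observations therefore causes rejection with probability at most $2/(k\ell)$. The level is at most $n_1^2/(k\ell)\le289/(\eps^2\ell)\le1/8$.

If $\sfq(G)\ge\eps/2$, then at least $4\sqrt k$ observations fall in $G$, except with probability $e^{-\sqrt k}$. Any $j$ i.i.d.\ draws from a set of at most $2k$ values are distinct with probability at most $\exp(-j(j-1)/(4k))$. So two of these observations share a subcell, except with a further probability $e^{-3}$. They are light, and their vectors belong to the same frame, so the test rejects.

\smallskip
\noindent\emph{The second case.} In cell $i$, take the sets $h^\circ$ that Lemma \ref{lem:frames}(ii) provides for $W_i$. With independent uniform signs, define
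\[
g_i=\frac1{10}\Big(\sum_{h\in\ch}\sigma_{i,h}\mathbf 1_{h^\circ}+\sum_{x\in W_i}\sigma_{i,x}\mathbf 1_{\{x\}}\Big),
\qquad |g_i|\le1.
\]
The set $h_i\cap W_i$ is a disjoint union of at most $\varkappa$ of the sets in this sum. The Khintchine and Cauchy--Schwarz inequalities give
\[
\E|\nu_i[g_i]|
\ge\frac1{10\sqrt2}\Big(\sum_h\nu_i(h^\circ)^2+\sum_{x\in W_i}\nu_i(x)^2\Big)^{1/2}
\ge\frac{|\nu_i(h_i\cap W_i)|}{10\sqrt{2\varkappa}}.
\]
Map an observation $(i,x)$ to $(i,\xi)$, where $\xi$ is a Bernoulli variable with mean $(1+g_i(x))/2$. Given the signs, the images of $\sfp$ and $\sfq$ are at total variation distance at least $\frac12\sum_i|\nu_i[g_i]|$. In the second case of \eqref{eq:cases}, this distance has mean at least $2\kappa$, where $\kappa=\eps/(120\sqrt\varkappa)$. Since it is at most $1$, it is at least $\kappa$ with probability at least $\kappa$.

Any known distribution on $2k$ points can be tested against all distributions at total variation distance at least $\kappa$, with both errors at most $a\le1/3$, from $\co(\sqrt k\,\kappa^{-2}\log(1/a))$ observations \citep{vv17}. Run this test $J=\lceil3/\kappa\rceil$ times, with $a=1/(8J)$ and with fresh signs and observations. Reject if any run rejects. The level is at most $1/8$, and the power is at least $1-e^{-3}-1/8\ge3/4$.

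\smallskip
Rejecting when either of the two tests rejects proves the first claim of (a). A majority vote over $\co(\log(T/\delta))$ repetitions reduces both errors to $\delta/T$. Applying the resulting test to the most recent observations at every time gives a detector satisfying \eqref{eq:oracle}. \qed

\subsection{Proof of part (b) and of Remark \ref{rem:infinite}}

Let $n=\lfloor\sqrt{ks}/4\rfloor$. We compare two mixtures for the first $\tstar+n$ observations.

Under the null mixture, $L_1,\dots,L_k$ are independent uniform Lagrangians, $\sfp$ is uniform on $\{(i,x):x\in L_i\}$, and there is no change. Under the alternative mixture, independently for each $i$, the frame $h_i$ is uniform in $\ch$ and $L_i$ is a uniform Lagrangian containing it. The distribution $\sfp$ is defined as before, and $\sfq$ is uniform on $\{(i,x):x\in h_i\}$. Then $\varrho(\sfp,\sfq)\ge1-s\ell^{-N}\ge1/2$.

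Under both mixtures, the cells of the observations are independent and uniform. Let $m_i$ and $j_i$ count the visits to cell $i$ among the first $\tstar$ and the last $n$ observations. Since $\E m_i\le N/(48s)\le M/6$, the Chernoff bound gives $\p(\max_im_i>M)\le k2^{-M}$. A union bound gives $\p(\max_ij_i>r)\le n^{r+1}/k^r$.

Condition on a sequence of cells for which neither event occurs. The cells are then independent. In cell $i$, list the $j_i$ late vectors first and the $m_i$ early vectors next.

Under the null mixture, these vectors are linearly independent except with probability $\ell^{j_i+m_i-N}\le\ell^{-N/2}$. Given independence, their law is $U_{j_i+m_i}$.

Under the alternative mixture, the late vectors are distinct except with probability $\binom{j_i}2/s$. The early vectors extend the frame $h_i$ except with probability $\ell^{s+m_i-N}\le\ell^{-N/2}$. Given these two events and $h_i$, the law is $Q_{h_i}^{j_i,m_i}$.

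By Lemma \ref{lem:frames}(i), the two laws in cell $i$ are within total variation distance $\binom{j_i}2/s+3\ell^{-N/2}$. This bound is trivial if $j_i>s$. Since $\E\sum_i\binom{j_i}2=\binom n2/k$, the distance between the two mixtures is at most
\[
k2^{-M}+\frac{n^{r+1}}{k^r}+\frac{n^2}{2ks}+3k\ell^{-N/2}\le\frac14.
\]
Indeed, the two middle terms are at most $1/64$ and $1/32$, because $\sqrt{ks}\le k^{r/(r+1)}$. The other two are small because $N\ge Cs\log k$.

The event $\{\widehat t\le\tstar+n\}$ has probability at most $1/4$ under the null mixture. It thus has probability at most $1/2$ under the alternative mixture, and hence under one of its components. This proves (b).

For Remark \ref{rem:infinite}, take $s=\lfloor k^{(r-1)/(r+1)}\rfloor$. Replace $V$ by the disjoint union of the spaces for all admissible $N$, and $\ch$ by the union of the lists. Vectors from different spaces are declared non-orthogonal. In the proof of (a), define light points and the sets $h^\circ$ in each space with its own value of $N$. The bound \eqref{eq:lindsey} is linear in $u(V)$, so it can be summed over the spaces, and the rest of that proof is unchanged. For any given reference sample size, apply (b) with $N$ large enough. \qed

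\subsection{Proof of Lemma \ref{lem:frames}}
\label{sec:frames}

Draw the $K$ frames independently and uniformly. We show that each property fails with probability at most $1/4$.

Property (i) follows from a soft covering argument \citep{wyner75}. For a uniform $h$, we have $\E Q_h^{j,m}=U_{j+m}$. By \eqref{eq:count}, every frame $z$ of length $j+m$ satisfies
\[
Q_h^{j,m}(z)\le\prod_{i=1}^m2\ell^{-(2N-s-i+1)},
\qquad
U_{j+m}(z)\ge\ell^{-2Nj}\prod_{i=1}^m\ell^{-(2N-i+1)}.
\]
The ratio of these probabilities is at most $2^m\ell^{2Nj+sm}\le\ell^{(2r+1)N}$. By independence, the expected $\chi^2$-divergence of $K^{-1}\sum_hQ_h^{j,m}$ from $U_{j+m}$ is at most $\ell^{(2r+1)N}/K=\ell^{-2N}$. The expected total variation distance is thus at most $\ell^{-N}$. There are at most $(r+1)N$ pairs $(j,m)$. By Markov's inequality, (i) fails with probability at most $(r+1)N\ell^{-N/2}\le1/4$.

For (ii), fix a nonempty $W$ with $|W|\le\ell^{N+1}$. Call $h$ \emph{rich in $W$} if $|h\cap W|\ge\varkappa$. Let $Z_W$ be the sum of $|h\cap W|$ over the rich frames of the list. By \eqref{eq:count}, each vector of a uniform frame lies in $W$ with probability at most $2\ell^{s-N}\le2w^{-3}$, conditionally on the preceding vectors. Since $2s\le w$, we get $\p(|h\cap W|\ge i)\le(2sw^{-3})^i\le w^{-2i}$. Hence
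\[
\E w^{Z_W}\le\Big(1+\sum_{i\ge\varkappa}w^{-i}\Big)^K\le e^2,
\qquad
\p(Z_W>9|W|)\le e^2w^{-9|W|}.
\]
There are at most $|V|^v=w^{8v}$ sets of size $v$. Except with probability $e^2/(w-1)\le1/4$, we therefore have $Z_W\le9|W|$ for all such $W$ simultaneously.

On this event, start from any such $W$ and delete its points one at a time. By averaging, the current set always contains a point that belongs to at most $9$ frames rich in the current set. Add this point to $h^\circ$ for each of those frames, and delete it. Every point enters at most $9$ sets. A frame misses points only after it has ceased to be rich, and then fewer than $\varkappa$ of its points remain. \qed

\section{Proof of Theorem \ref{th:ratio}}

Let $\phi_\sfb$ be the tests from Lemma \ref{lem:test}. Cut the observations after time $m$ into consecutive blocks of length $n$. At the end of a block $Y$, let $\hb$ be the empirical distribution of the $N=m+n$ points $(X_1,\dots,X_m,Y)$. Stop if $\phi_{\hb}$ rejects $Y$.

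Suppose that $X_1,\dots,X_m$ follow $\sfp$ and $Y\sim\sfq^n$, where $\sfq=r\sfp$ and $r=e^{-f}\in[e^{-B},e^B]$. The case $f=0$ describes a stream without a change. Let $Z$ be a uniformly shuffled list of the $N$ points, and let $I=(I_1,\dots,I_n)$ be the positions of $Y$ in it. With respect to $\sfp^N$ times counting measure, the density of $(Z,I)$ is proportional to $\prod_jr(Z_{I_j})$ on tuples of distinct indices.

Given $Z$, the indices are thus independent draws with weights $r(Z_i)/\sum_jr(Z_j)$, conditioned to be distinct. Every weight is at most $e^{2B}/N$. So the conditioning event has probability at least $1-n^2e^{2B}/(2N)\ge1/2$. For every nonnegative $g$, possibly depending on $Z$, this yields
\begin{equation}
\label{eq:pool}
\E[g(Y)\mid Z]\le2\,(\hb_f)^n[g].
\end{equation}

Without a change, \eqref{eq:pool} bounds the rejection probability of each block by $2\delta/\lfloor T/n\rfloor$. At most $\lfloor T/n\rfloor$ blocks end by time $T$, so the false alarm probability is at most $2\delta$.

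After a change, some block of post-change observations ends by time $\tstar+2n$. Apply \eqref{eq:pool} to $g=1-\phi_{\hb}$. On the event $\JS(\hb,\hb_f)\ge\Delta$, this block is accepted with conditional probability at most $4\delta$. It remains to show that the event has probability at least $1-\delta$.

Put $v(\sfb)=\Var_\sfb(\sqrt r)/\sfb[r]$. Then $v(\sfb)=1-a^2$, where $a$ is the Hellinger affinity of $\sfb$ and $\sfb_f$. The standard inequalities $(1-a)/2\le\JS\le2(1-a)$ \citep{topsoe00} imply
\[
v(\sfb)/4\le\JS(\sfb,\sfb_f)\le2v(\sfb).
\]
In particular, $v(\sfp)\ge100\Delta$. The variables $\xi_j=\frac12\big(\sqrt{r(X_{2j})}-\sqrt{r(X_{2j-1})}\big)^2$, $j\le m/2$, are independent, lie in $[0,e^B]$ and have mean $v(\sfp)$. By the multiplicative Chernoff bounds, we have
\[
\sum_{j\le m/2}\xi_j\ge\frac{m\,v(\sfp)}4
\qquad\text{and}\qquad
\sum_{i\le m}r(X_i)\le2m,
\]
except with probability $\exp(-mv(\sfp)e^{-B}/16)+\exp(-me^{-B}/3)\le\delta$. Here we used the assumption on $m$ and $200\Delta\le\log2$. On this event,
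\[
\Var_{\hb}(\sqrt r)\ge\frac1N\sum_j\xi_j\ge\frac{v(\sfp)}8
\qquad\text{and}\qquad
\hb[r]\le\frac{2m+ne^B}{N}\le3.
\]
Hence $\JS(\hb,\hb_f)\ge v(\hb)/4\ge v(\sfp)/96\ge\Delta$. \qed

\end{document}
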